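# Rician Noise Removal via Comparison with Gaussian Noise: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for removing Rician noise from magnetic resonance images are adapted from methods for Gaussian noise. We determine when an adaptation of comparable accuracy is guaranteed to exist. Assume that the noise is independent across pixels with known level $\sigma$, and that every pixel is at least $a\sigma$, where $a>0$. Let $J(a)$ be the Fisher information of the Rician distribution with amplitude $a$ and unit noise level. If $0<\gamma<J(a)$, then every denoiser for Gaussian noise of variance $\sigma^2/\gamma$ has a Rician counterpart whose mean squared error on every such image is at most $4/(J(a)-\gamma)$ times as large. For fixed $a$ this factor has the optimal order, and for $\gamma\ge J(a)$ no factor independent of the image size exists. A second theorem, with a larger Gaussian noise level and an additive term, covers images with dark pixels. Both are existence results. For nonnegative $m\times n$ matrices of rank at most $r$, with $2\le r\le m\le n$, we also show that an explicit singular value thresholding iteration is minimax optimal up to absolute constants. The minimax error per entry is of order $\sigma^2\sqrt{r/m}$, compared with $\sigma^2r/m$ for Gaussian noise.

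**Key Words:** Rician noise removal, Fisher information, mutual information, low rank, minimax risk.

## 1 Introduction

A magnetic resonance (MR) scanner measures a complex signal, but often only its magnitude is stored. An image $x\in[0,\infty)^N$ is then observed as

$$y=\sqrt{(x+\eta_1)^2+\eta_2^2},\tag{1}$$

where the operations act on each pixel and all entries of $\eta_1,\eta_2$ are independent $N(0,\sigma^2)$ variables. We assume that $\sigma$ is known.

Methods for (1) have largely been developed by adapting one Gaussian denoiser at a time. Nowak [21] adapted wavelet filtering, and Manjón et al. [17] adapted non-local means. Getreuer et al. [8] and Chen and Zeng [5] combined total variation with convex substitutes for the maximum a posteriori (MAP) data fidelity term. Foi [7] constructed variance-stabilizing transformations, which allow any Gaussian denoiser to be applied although the transformed noise is only approximately Gaussian. Lu et al. [15] combined the MAP term with the weighted nuclear norm of Gu et al. [9]. They showed that the accumulation points of their algorithm are stationary. This does not bound the restoration error, since the zero matrix is a local minimizer of their model for all data.

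These works raise a common question. Can the accuracy of an arbitrary Gaussian denoiser be carried over to Rician noise, and which Gaussian noise level is the correct one to compare with? For measurable maps $T$ and $D$ with values in $\mathbb R^N$, write

$$\mathcal R(T,x)=\mathbb E\|T(y)-x\|^2,\qquad \mathcal G_\gamma(D,x)=\mathbb E\|D(x+\sigma\gamma^{-1/2}z)-x\|^2,$$

where $z$ is a standard Gaussian vector. Let $J(a)$ be the Fisher information of one pixel of amplitude $a$ when $\sigma=1$. It increases from $0$ to $1$, and $J(a)\sim a^2$ as $a\to0$.

Our main result (Theorems 2.7 and 2.10) answers the question for images whose pixels are at least $a\sigma>0$. If $0<\gamma<J(a)$, then for every $D$ there is a $T$ such that

$$\mathcal R(T,x)\le\frac{4(1-\gamma)}{J(a)-\gamma}\,\mathcal G_\gamma(D,x)\qquad\text{for all }x\in[a\sigma,\infty)^N.\tag{2}$$

The map $D$ may be a block matching method, a weighted nuclear norm method or a neural network. There is no additive error, no dependence on $N$ and no upper bound on the intensities. For fixed $a$, the best factor in (2) is of order $1/(J(a)-\gamma)$, and it is infinite when $\gamma\ge J(a)$. Thus $\sigma^2/J(a)$ is the exact threshold for the Gaussian variance. Theorem 2.12 removes the lower bound on the pixels, at the price of a larger Gaussian noise level and an additive term. The map $T$ in these theorems comes from a compactness argument and need not be efficiently computable. For nonnegative low rank matrices, Theorem 3.2 gives the minimax rate and an explicit algorithm that attains it.

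Fisher information is known to set the effective noise level in several asymptotic low rank problems. Lesieur et al. [13] derived this for random factors and general channels, and Montanari et al. [20] proved it for incoherent matrices in additive noise. Mergny et al. [19] treated spiked models whose Fisher information vanishes. Minimax rates for low rank denoising are known for Gaussian noise [6] and Poisson noise [18]. Lou et al. [14] constructed approximate sample-by-sample reductions from Laplace, Erlang and uniform location models. To our knowledge, no comparison valid for all denoisers and all image sizes was known for Rician noise.

The central step is Theorem 2.5. In the terminology of Körner and Marton [11] (see also [16]), it says that the Rician channel on $[a,\infty)$ is *more capable* than the Gaussian channel of variance $1/J(a)$. Its proof uses the I-MMSE identity of Guo et al. [10] and an interpolation with a Gaussian side channel, a standard device for spiked models [3]. Moving the inputs along a contraction is an idea used for Gaussian noise by Aishwarya and Li [1], and our use of monotone likelihood ratios is in the spirit of Lehmann [12]. Şaşoğlu [22] used the more capable order to compare decoding errors. The new ingredient here is a particular path of images along which no Fisher information is wasted.

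Section 2 proves the comparison theorems. Section 3 treats low rank matrices, and Section 4 concludes.

## 2 Comparison of Rician and Gaussian noise

In this section, we first collect some properties of the Rician distribution. We then prove the information inequality, deduce (2), show that it is sharp, and treat dark pixels. By scaling, we take $\sigma=1$ from now on.

### 2.1 The Rician distribution

Let $B_0$ and $B_1=B_0'$ be the modified Bessel functions of the first kind. A pixel of amplitude $x$ has density and score

$$p_x(y)=y\,e^{-(x^2+y^2)/2}B_0(xy),\qquad \ell_x(y)=\partial_x\log p_x(y)=yA(xy)-x,$$

where $A=B_1/B_0$. We write $\mathbb E_x$ for expectation when $Y$ has density $p_x$, so that $J(x)=\mathbb E_x\ell_x(Y)^2$. Put

$$\kappa(u)=A(u)+uA'(u),\qquad H(u)=A(u)^2-u^2A'(u)^2.$$

We will use the value $A(1)=0.446\ldots$ The concavity in the next lemma is classical.

**Lemma 2.1.** *On $[0,\infty)$, the function $A$ increases from $0$ to $1$ and is concave. Moreover,*

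$$0\le uA'\le A\le u/2,\qquad A\le\kappa\le2A,\qquad \kappa=u(1-A^2),$$

*and $H$ is nonnegative and nondecreasing.*

*Proof.* The numbers $A(u)$ and $A'(u)$ are the mean and variance of $\cos\theta$ under the density proportional to $e^{u\cos\theta}$ on $[0,\pi]$. Hence $A'>0$, and $A$ increases from $0$ to $1$. Bessel's equation gives $A'=1-A/u-A^2$, which is the formula for $\kappa$.

Since $A=u/2-u^3/16+\cdots$, we have $A''<0$ for small $u>0$. At a first positive zero of $A''$ we would have $A'''\ge0$ and $uA'\le A$. But differentiating the equation for $A'$ twice gives, at such a point,

$$A'''=-2(A-uA')/u^3-2A'^2<0.$$

Thus $A$ is concave, and the inequalities follow. Finally, $H'=2A'(A-uA'-u^2A'')\ge0$. □

**Lemma 2.2.** *We have*

$$\partial_xp_x(y)=-\partial_y\big[A(xy)p_x(y)\big].\tag{3}$$

*With $u=xY$,*

$$J(x)-\tfrac x2J'(x)=\mathbb E_xH(u),\qquad J(x)+\tfrac x2J'(x)=\mathbb E_x\kappa(u)^2.\tag{4}$$

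*The function $J$ is strictly increasing with limit $1$. It satisfies $J(x)\le2x^2$, and $J(x)\sim x^2$ as $x\to0$.*

*Proof.* Identity (3) follows from $(uB_1)'=uB_0$. Since $\partial_y\ell_x=\kappa(xy)$, integration by parts gives

$$J(x)=\int\ell_x\,\partial_xp_x\,dy=\mathbb E_x[A(u)\kappa(u)].$$

Differentiating (3) in $x$, and using (3) again, gives

$$\big(\partial_x\ell_x+A(xy)\,\partial_y\ell_x\big)p_x=-\partial_y\big[yA'(xy)p_x\big].$$

Therefore

$$J'(x)=2\,\mathbb E_x\big[\ell_x\big(\partial_x\ell_x+A(u)\,\partial_y\ell_x\big)\big]=2\,\mathbb E_x[YA'(u)\kappa(u)].$$

This proves (4), and shows that $J'>0$ for $x>0$.

We have $J\le1$, because $Y$ is a function of a Gaussian pair with Fisher information $1$. Also $J(x)\ge\mathbb E_xA(u)^2\to1$ as $x\to\infty$. Finally, $A\kappa\le u^2/2$, with ratio tending to $1$ at the origin, and $\mathbb E_xu^2=x^2(x^2+2)$. Together with $J\le1$, this gives the remaining claims. □

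Since $\partial_x\partial_y\log p_x(y)=\kappa(xy)\ge0$, the family has monotone likelihood ratio. Thus $Y$ is stochastically increasing in $x$, and under any prior the posterior law of $x$ is stochastically increasing in $Y$.

### 2.2 An inequality for mutual information

We call a random image $X$ *finite* if it takes finitely many values in $[0,\infty)^N$. Let $Y$ be its Rician observation, and let $G_\gamma=\sqrt\gamma X+Z$ be a Gaussian observation, where $Z$ is standard. Different observations are always conditionally independent given $X$. We write $I$ for mutual information, and

$$\operatorname{mmse}(X|O)=\mathbb E\|X-\mathbb E[X|O]\|^2.$$

The I-MMSE identity [10] states that

$$\frac d{d\gamma}I(X;G_\gamma)=\frac12\operatorname{mmse}(X|G_\gamma),\tag{5}$$

and the right-hand side is nonincreasing in $\gamma$. Applied to posterior laws, (5) also holds conditionally on any other observation.

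**Lemma 2.3.** *Let $X$ be finite, and let $X_\tau\in[0,\infty)^N$ be a function of $X$ that depends smoothly on $\tau$. Let $Y_\tau$ be a Rician observation of $X_\tau$, let $g\ge0$ be smooth, and put $O_\tau=(Y_\tau,G_{g(\tau)})$. With $A_i=A(X_{\tau,i}Y_{\tau,i})$,*

$$\frac d{d\tau}I(X;O_\tau)=\sum_{i=1}^N\mathbb E\operatorname{Cov}\big(\dot X_{\tau,i}A_i,\;X_{\tau,i}A_i\,\big|\,O_\tau\big)+\frac{g'(\tau)}2\operatorname{mmse}(X|O_\tau).$$

*The same formula holds conditionally on a further observation.*

*Proof.* First omit the Gaussian observation. Let $q_w$ be the density of $Y_\tau$ given $X=w$, let $w_\tau$ be the corresponding value of $X_\tau$, and put $q=\sum_w\pi_wq_w$ with $\pi_w=\mathbb P(X=w)$. By (3),

$$\frac d{d\tau}I(X;Y_\tau)=\sum_w\pi_w\int\dot q_w\log\frac{q_w}q=\sum_{w,i}\pi_w\int\dot w_{\tau,i}A(w_{\tau,i}y_i)\,q_w\,\partial_{y_i}\log\frac{q_w}q.$$

Here

$$\partial_{y_i}\log(q_w/q)=w_{\tau,i}A(w_{\tau,i}y_i)-\mathbb E[X_{\tau,i}A_i\,|\,Y_\tau=y],$$

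which gives the covariance term.

These operations are justified by the Gaussian tails of $q_w$ and the bound $|\log(q_w/q)|\le C(1+\|y\|)$. The bound is uniform over priors with the given support, so we may condition on other observations. The chain rule and (5) now give the two partial derivatives of $I(X;Y_\tau,G_g)$. Both are continuous in $(\tau,g)$, and the formula follows. □

**Lemma 2.4.** *Let $N=1$, let $X\ge b\ge0$ be finite, and let $h\ge0$ be bounded and nondecreasing. Then*

$$\mathbb E\big[h(Y)\operatorname{Var}(X|Y)\big]\ge\mathbb E_b[h(Y)]\;\operatorname{mmse}(X|Y).$$

*Proof.* Put $\phi_x(y)=\mathbb E[(X-x)_+^2\,|\,Y=y]$. This is nondecreasing in $y$ by the monotone likelihood ratio property. Moreover,

$$\operatorname{Var}(X|Y=y)=\sum_x\mathbb P(X=x|Y=y)\,\phi_x(y).$$

With $\pi_x=\mathbb P(X=x)$, Chebyshev's association inequality gives

$$\mathbb E[h(Y)\operatorname{Var}(X|Y)]=\sum_x\pi_x\,\mathbb E_x[h\phi_x]\ge\sum_x\pi_x\,\mathbb E_xh\;\mathbb E_x\phi_x\ge\mathbb E_bh\sum_x\pi_x\,\mathbb E_x\phi_x.$$

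The last sum equals $\operatorname{mmse}(X|Y)$. □

For $N>1$, we apply Lemma 2.4 to the $i$-th pixel after conditioning on all data other than its own Rician observation.

**Theorem 2.5.** *Let $a>0$. Every finite $X$ with values in $[a,\infty)^N$ satisfies*

$$I(X;Y)\ge I(X;G_{J(a)}).$$

*Proof.* We raise the lower bound on the pixels and contract their differences at the same exponential rate. For $\tau\ge0$, set

$$b=ae^\tau,\qquad X_\tau=b+e^{-\tau}(X-a),\qquad g(\tau)=J(a)-e^{-2\tau}J(b).$$

Then $X_\tau\ge b$ and $\dot X_\tau=2b-X_\tau$. Also $g(0)=0$, $g(\tau)\to J(a)$, and (4) gives

$$g'(\tau)=2e^{-2\tau}\,\mathbb E_bH(bY)\ge0.\tag{6}$$

Fix $y>0$. For $x\ge b$, define $F(x)=(x-2b)A(xy)$ and $S(x)=xA(xy)$. Since $x-2b\ge-x$,

$$F'(x)\ge A(xy)-xyA'(xy)\ge0,\qquad S'(x)=A(xy)+xyA'(xy).$$

Hence $F'(x)S'(x)\ge H(xy)\ge H(by)$ by Lemma 2.1. For $b\le x<x'$, the Cauchy–Schwarz inequality yields

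$$\big(F(x')-F(x)\big)\big(S(x')-S(x)\big)\ge\Big(\int_x^{x'}\sqrt{F'S'}\Big)^2\ge H(by)\,(x'-x)^2.$$

Apply this, with $y=Y_{\tau,i}$, to two independent draws of $X_{\tau,i}$ from its posterior law given $O_\tau$. The $i$-th covariance in Lemma 2.3 is then at most

$$-H(bY_{\tau,i})\operatorname{Var}(X_{\tau,i}|O_\tau).$$

By Lemma 2.4 and (6),

$$\frac d{d\tau}I(X;O_\tau)\le\Big(-e^{-2\tau}\,\mathbb E_bH(bY)+\frac{g'(\tau)}2\Big)\operatorname{mmse}(X|O_\tau)=0.$$

Consequently,

$$I(X;Y)=I(X;O_0)\ge I(X;O_\tau)\ge I(X;G_{g(\tau)}).$$

Letting $\tau\to\infty$ completes the proof. □

### 2.3 From Gaussian denoisers to Rician denoisers

The next lemma is a form of the minimax theorem of statistical decision theory.

**Lemma 2.6.** *Let $\Theta\subset[0,\infty)^N$ and $V:\Theta\to[0,\infty]$. Suppose that $\operatorname{mmse}(X|Y)\le\mathbb EV(X)$ for every finite $X$ with values in $\Theta$. Then some $T$ satisfies $\mathcal R(T,x)\le V(x)$ for all $x\in\Theta$.*

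*Proof.* Discard the points where $V=\infty$, and fix a remaining point $x_0$, if there is one. Work in the space of maps $T$ that are square integrable under the law of $y$ at $x_0$. For $\varepsilon>0$, let

$$\mathcal C_{x,\varepsilon}=\{T:\mathcal R(T,x)\le V(x)+\varepsilon\}.$$

These sets are convex. They are closed by Fatou's lemma, since all the laws of $y$ are equivalent. Hence they are weakly closed, and $\mathcal C_{x_0,1}$ is weakly compact. It suffices to show that finite intersections are nonempty.

Let $\Theta_0\ni x_0$ be a finite subset of $\Theta$. The vectors that dominate $(\mathcal R(T,x))_{x\in\Theta_0}$ for some $T$ form a convex set that is closed under increasing coordinates. If this set omitted $(V(x)+\varepsilon)_{x\in\Theta_0}$, a separating hyperplane would give a prior on $\Theta_0$ with $\operatorname{mmse}(X|Y)\ge\mathbb EV(X)+\varepsilon$. This contradicts the hypothesis. □

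For $0\le\rho\le1$, let $Y^\rho$ be a Rician observation of $\rho X$. By rotational invariance, it can be simulated from $Y$ as $|\rho Y+\sqrt{1-\rho^2}\,\zeta|$, where $\zeta$ has independent standard Gaussian real and imaginary parts. Hence

$$\operatorname{mmse}(X|Y^\rho)\ge\operatorname{mmse}(X|Y).\tag{7}$$

For the path $X_\rho=\rho X$, the $i$-th covariance in Lemma 2.3 equals

$$\rho^{-1}\operatorname{Var}\big(s_i(X_i)\,|\,O_\rho\big),\quad\text{where}\quad s_i(x)=\rho xA(\rho xY_i^\rho),\quad s_i'(x)\ge\rho A(\rho xY_i^\rho).\tag{8}$$

**Theorem 2.7.** *Let $a>0$ and $0<\gamma<J(a)$. For every $N$ and every measurable $D$, there is a measurable $T$ such that*

$$\mathcal R(T,x)\le\frac{4(1-\gamma)}{J(a)-\gamma}\,\mathcal G_\gamma(D,x)\qquad\text{for all }x\in[a,\infty)^N.$$

*Proof.* Let $X$ be finite with values in $[a,\infty)^N$, and put $j(\rho)=\rho^2J(\rho a)$. By (4) and $\kappa\le2A$,

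$$j'(\rho)\le8\rho\,\mathbb E_{\rho a}A(\rho aY)^2.$$

Lemma 2.3 with $g=0$, together with (8), Lemma 2.4 and (7), gives

$$\frac d{d\rho}I(X;Y^\rho)\ge\rho\,\mathbb E_{\rho a}\big[A(\rho aY)^2\big]\operatorname{mmse}(X|Y)\ge\frac{j'(\rho)}8\operatorname{mmse}(X|Y).\tag{9}$$

Choose $\rho_0\in(0,1)$ with $j(\rho_0)=\gamma$. Theorem 2.5, applied to $\rho_0X$, gives $I(X;Y^{\rho_0})\ge I(X;G_\gamma)$. Also $I(X;Y)\le I(X;G_1)$, because (1) produces $Y$ from $G_1$ and independent noise. Integrating (9) over $[\rho_0,1]$ and using (5), we obtain

$$\frac{J(a)-\gamma}8\operatorname{mmse}(X|Y)\le I(X;G_1)-I(X;G_\gamma)\le\frac{1-\gamma}2\operatorname{mmse}(X|G_\gamma).$$

Since $\operatorname{mmse}(X|G_\gamma)\le\mathbb E\,\mathcal G_\gamma(D,X)$, Lemma 2.6 completes the proof. □

**Remark 2.8.** Let $X$ have any distribution on $[a,\infty)^N$ with finite second moment. Taking $D$ to be its Gaussian posterior mean gives

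$$\operatorname{mmse}(X|G_1)\le\operatorname{mmse}(X|Y)\le\frac{4(1-\gamma)}{J(a)-\gamma}\operatorname{mmse}(X|G_\gamma).$$

The corresponding inequalities hold for the minimax risks over any subset of $[a,\infty)^N$. If we keep the middle expression in (9), the factor in Theorem 2.7 can be replaced by one that tends to $1$ as $a\to\infty$ with $\gamma<1$ fixed.

### 2.4 Sharpness of the threshold

Let $C^*(a,\gamma)$ be the infimum of the factors for which the conclusion of Theorem 2.7 holds for all $N$ and $D$. Write $\varphi_x^\gamma$ for the density of $N(\sqrt\gamma x,1)$. Write $p_\pi$ and $\varphi_\pi^\gamma$ for mixtures over $x\sim\pi$, and $\mathrm{KL}$ for relative entropy.

**Lemma 2.9.** *For each $a>0$ there are $x_1>b>a$, a law $\pi$ on $\{a,x_1\}$, and numbers $c_0>0$ and $0<\gamma_0<J(a)$ such that*

$$\mathrm{KL}(\varphi_\pi^\gamma\,\|\,\varphi_b^\gamma)\ge\mathrm{KL}(p_\pi\,\|\,p_b)+2c_0\qquad\text{for all }\gamma\ge\gamma_0.$$

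*Proof.* Write $J=J(a)$. Take $b=a+\delta$, and let $\pi$ give mass $\beta\delta$ to $x_1$. As $\delta\to0$,

$$\frac1\delta\Big(\frac{p_\pi}{p_b}-1\Big)\longrightarrow\beta\Big(\frac{p_{x_1}}{p_a}-1\Big)-\ell_a,$$

and the left-hand side is bounded in absolute value by $Ce^{Cy}$. The Gaussian family has the analogous expansion. Since $0\le s\log s-s+1\le(s-1)^2$, dominated convergence gives

$$\frac2{\delta^2}\mathrm{KL}(p_\pi\|p_b)\to J-2\beta\,\mathbb E_{x_1}\ell_a(Y)+\beta^2c_1,$$

$$\frac2{\delta^2}\mathrm{KL}(\varphi_\pi^J\|\varphi_b^J)\to J-2\beta(x_1-a)J+\beta^2c_2,$$

where $c_1,c_2$ are finite and depend only on $a$ and $x_1$.

As $x_1\to\infty$, we have $\mathbb E_{x_1}\ell_a(Y)/x_1\to1>J$. Choose $x_1$ large, then $\beta$ small, and then $\delta$ small. At $\gamma=J$, the Gaussian divergence is then strictly larger than the Rician one. It is continuous and nondecreasing in $\gamma$, which gives the claim. □

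**Theorem 2.10.** *For each $a>0$ there is $c_a>0$ such that*

$$\frac{c_a}{J(a)-\gamma}\le C^*(a,\gamma)\le\frac4{J(a)-\gamma}\qquad\text{for }0<\gamma<J(a).$$

*For $\gamma\ge J(a)$, we have $C^*(a,\gamma)=\infty$.*

*Proof.* The upper bound follows from Theorem 2.7. Every finite $X\ge a$ gives the lower bound

$$C^*\ge\frac{\operatorname{mmse}(X|Y)}{\operatorname{mmse}(X|G_\gamma)}.$$

A prior on two merging points shows that $C^*\ge1$, which settles the range $\gamma<\gamma_0$. For $\gamma\ge\gamma_0$ we use orthogonal signalling, as in [24]. Fix $Q>0$ with $(J(a)-\gamma)Q\le2c_0$.

A *cell* consists of one marker pixel and $L$ body pixels. In an inactive cell, the marker equals $b$ and the body pixels equal $a$. In an active cell, the marker has law $\pi$ and the body pixels equal $a+\sqrt{Q/L}$. Under the two noise models, the divergences of an active cell from an inactive cell are

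$$d_G=\mathrm{KL}(\varphi_\pi^\gamma\|\varphi_b^\gamma)+\frac{\gamma Q}2,\qquad d_R=\mathrm{KL}(p_\pi\|p_b)+\frac{J(a)Q}2+o(1)\quad(L\to\infty).$$

By Lemma 2.9, we can fix $L$ and numbers $d_R<\theta_1<\theta<\theta_2<d_G$.

The image consists of $M=\lceil e^{n\theta}\rceil$ groups of $n$ cells. One uniformly chosen group $W$ is active, with independent markers, and all other groups are inactive. In either noise model, let $\Lambda_j$ be the likelihood ratio of active to inactive for group $j$. We let $n\to\infty$.

*Gaussian noise.* By the law of large numbers, $\Lambda_W>e^{n\theta_2}$ with probability tending to $1$. By Markov's inequality, some inactive group exceeds this threshold with probability at most $Me^{-n\theta_2}\to0$. Thus $W$ can be identified with probability tending to $1$. Estimate the body pixels accordingly, and estimate every marker by $b$. This gives

$$\operatorname{mmse}(X|G_\gamma)\le n(x_1-a)^2+o(n).$$

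*Rician noise.* Let $\mathbb P_0$ be the law of the data when all groups are inactive. Any guess $\widehat W$ satisfies

$$\mathbb P(\widehat W=W)\le\mathbb P(\Lambda_W>e^{n\theta_1})+\frac{e^{n\theta_1}}M\sum_j\mathbb P_0(\widehat W=j)\longrightarrow0.$$

The $M$ possible body patterns are at mutual squared distance $2nQ$. An estimate whose nearest pattern is wrong therefore has squared error at least $nQ/2$. Hence

$$\operatorname{mmse}(X|Y)\ge(1-o(1))\,nQ/2.$$

It follows that $C^*\ge Q/(2(x_1-a)^2)$. If $\gamma<J(a)$, take $Q=2c_0/(J(a)-\gamma)$. If $\gamma\ge J(a)$, let $Q\to\infty$. □

### 2.5 Images with dark pixels

MR images usually contain background pixels near zero. For such images we give up the exact threshold, and obtain constants that do not depend on the intensities.

**Lemma 2.11.** *Let $s(x)=xA(cx)$ with $c>0$. Let $\xi\ge0$ be a bounded random variable with mean $\bar x$ and variance $v$, and define $\tilde x\ge0$ by $s(\tilde x)=\mathbb Es(\xi)$. Then $|\tilde x-\bar x|\le\sqrt v$.*

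*Proof.* The ratio $s'(x)/x=c(1-A(cx)^2)$ is decreasing, so $s$ is a concave function of $x^2$. Jensen's inequality gives $\tilde x^2\le\bar x^2+v$, and hence $\tilde x\le\bar x+\sqrt v$.

For the other direction, assume $0<\tilde x<\bar x$, and put $w=\xi/\tilde x$. Since $s(x)/x$ increases and $s(x)/x^2$ decreases,

$$s(\xi)/s(\tilde x)\ge\min(w,w^2)\ge w-(1-w)_+.$$

Taking expectations gives $\bar x-\tilde x\le\mathbb E(\tilde x-\xi)_+\le\mathbb E(\bar x-\xi)_+\le\sqrt v$. If $\tilde x=0$, then $\xi=0$ and the claim is trivial. □

**Theorem 2.12.** *Let $0<t\le1$ and $\gamma=t^2/100$. For every $N$ and every measurable $D$, there is a measurable $T$ such that*

$$\mathcal R(T,x)\le13\,\mathcal G_\gamma(D,x)+6\sum_{i=1}^N(t-x_i)_+^2\qquad\text{for all }x\in[0,\infty)^N.$$

*Proof.* Let $X$ be finite, and let $U$ be a further observation with the same conditional law as $G_\gamma$. Put

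$$R=\operatorname{mmse}(X|U),\qquad\Delta=\mathbb E\|(t-X)_+\|^2.$$

By Lemma 2.6, it suffices to prove that $\operatorname{mmse}(X|Y)\le13R+6\Delta$.

Let $\rho_0^4=5/12$ and $g(\rho)=0.024\,t^2(\rho_0^4-\rho^4)_+$, so that $g(0)=\gamma$. With $O_\rho=(Y^\rho,G_{g(\rho)})$, define

$$\Phi(\rho)=I(U;O_\rho)=I(X;O_\rho)-I(X;O_\rho|U).$$

Data processing and (5) give

$$\Phi(1)-\Phi(0)\le I(U;X)-I(U;G_\gamma)=I(X;U|G_\gamma)\le\gamma R/2.\tag{10}$$

Let $s_i$ be as in (8), and define $\tilde X_i$ by $s_i(\tilde X_i)=\mathbb E[s_i(X_i)|O_\rho,U]$. Lemma 2.11, applied conditionally on $(O_\rho,U)$, gives

$$\mathbb E\|\tilde X-X\|^2\le2\operatorname{mmse}(X|O_\rho,U)\le2R.$$

Apply Lemma 2.3 to both terms of $\Phi$. By the law of total variance and $g'\le0$, for $\rho\ne0,\rho_0$ we have

$$\Phi'(\rho)\ge\frac1\rho\sum_i\mathbb E\operatorname{Var}\big(s_i(\tilde X_i)\,|\,O_\rho\big)+\frac{g'(\rho)}2\operatorname{mmse}(X|O_\rho).$$

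Suppose that $Y_i^\rho\ge1$. For $x\ge t$, concavity of $A$ gives $s_i'(x)\ge\rho A(\rho t)\ge0.4\,\rho^2t$. Since $s_i$ is increasing, it follows that

$$\operatorname{Var}\big(s_i(\tilde X_i)|O_\rho\big)\ge0.16\,\rho^4t^2\,\mathbf 1_{\{Y_i^\rho\ge1\}}\operatorname{Var}(\tilde X_i\vee t\,|\,O_\rho).$$

Moreover,

$$\operatorname{Var}(\tilde X_i\vee t\,|\,O_\rho)\ge\tfrac12\operatorname{Var}(X_i|O_\rho)-\mathbb E\big[(\tilde X_i\vee t-X_i)^2\,|\,O_\rho\big],$$

and $(\tilde X_i\vee t-X_i)^2\le(\tilde X_i-X_i)^2+(t-X_i)_+^2$.

Now use Lemma 2.4 with $b=0$ and $h=\mathbf 1_{[1,\infty)}$, for which $\mathbb E_0h=e^{-1/2}>0.6$. We obtain

$$\Phi'(\rho)\ge\Big(0.048\,\rho^3t^2+\frac{g'(\rho)}2\Big)\operatorname{mmse}(X|O_\rho)-0.16\,\rho^3t^2(2R+\Delta).$$

The coefficient of the mmse vanishes for $\rho<\rho_0$. For $\rho>\rho_0$ we have $g=0$, so (7) applies. Integrating over $[0,1]$ and using (10) gives

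$$0.007\operatorname{mmse}(X|Y)-0.04\,(2R+\Delta)\le0.005\,R.$$

This implies the required bound. □

## 3 Low rank Rician noise removal

In this section, we return to the low rank setting of [15]. We give an explicit algorithm and show that its error has the optimal order.

### 3.1 A convex model and its algorithm

Let $\mu(x)=\mathbb E_xY$ for $x\ge0$, and extend it by $\mu(-x)=2\mu(0)-\mu(x)$. By (3), $\mu'(x)=\mathbb E_{|x|}A(|x|Y)$. Since $Y\ge1$ with probability at least $e^{-1/2}$, Lemma 2.1 gives

$$\tfrac14\min(|x|,1)\le\mu'(x)\le1.\tag{11}$$

For an observed $m\times n$ matrix $Y$, consider the convex model

$$\min_X\ \sum_{i,j}\int_0^{X_{ij}}\big(\mu(s)-Y_{ij}\big)\,ds+\lambda\|X\|_*.\tag{12}$$

Its data fidelity term is a matching loss in the sense of [2], and has a $1$-Lipschitz gradient. Let $S_\lambda$ denote soft thresholding of singular values, which is the proximal map of $\lambda\|\cdot\|_*$ [4]. The proximal gradient method for (12) is Algorithm 1 with $D=S_\lambda$.

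**Algorithm 1: Mean-corrected denoising iteration**

> **Input:** Rician data $y$ and a nonexpansive map $D$.
>
> **Initialization:** $x^0=y$.
>
> **for** $k=0,1,2,\dots$ **do** $\;x^{k+1}=D\big(x^k+y-\mu(x^k)\big)$.

Iterative correction of the Rician bias has been used before in diffusion MRI denoising [23]. Our contribution here is the error analysis.

**Proposition 3.1.** *Let $x\in[0,\infty)^N$, $\xi=y-\mu(x)$ and $e=\|D(x+\xi)-x\|$. For $0<t\le1$, let $K_t$ be the number of pixels with $x_i<t$. Then Algorithm 1 satisfies*

$$\|x^k-x\|\le(1-t/16)^k\,\|y-x\|+\frac{16e}t+2t\sqrt{K_t}.$$

*Proof.* Put $\delta=x^k-x$, and let $w_i\in[0,1]$ be the average of $\mu'$ over the segment from $x_i$ to $x_i^k$. Since $D$ is nonexpansive,

$$\|x^{k+1}-x\|\le e+\big\|\big((1-w_i)\delta_i\big)_i\big\|.$$

If $|\delta_i|\ge2t$, the average of $\min(|s|,t)$ over the segment is at least $t-t^2/|\delta_i|\ge t/2$. If $|\delta_i|<2t$ and $x_i\ge t$, its average over the half of the segment next to $x_i$ is at least $t/2$. In both cases, (11) gives $w_i\ge t/16$.

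At most $K_t$ pixels remain. They have $|\delta_i|<2t$, so

$$|(1-w_i)\delta_i|\le(1-t/16)|\delta_i|+t^2/8.$$

Therefore

$$\|x^{k+1}-x\|\le(1-t/16)\|x^k-x\|+e+\frac{t^2}8\sqrt{K_t}.$$

Summing the geometric series proves the claim. □

### 3.2 The minimax risk

Let $\mathcal F(r,a,K)$ be the set of nonnegative $m\times n$ matrices of rank at most $r$ that have at most $K$ entries smaller than $a$. No incoherence condition or upper bound on the entries is imposed.

**Theorem 3.2.** *Let $2\le r\le m\le n$, $0<a\le1$ and $0\le K\le mn$, and put*

$$\psi=\min\Big\{\frac{rn}{a^2},\;n\sqrt{rm}\Big\}+\sqrt{rnK}.$$

*There are absolute constants $c,C>0$ such that the following statements hold.*

*(i) Algorithm 1 with $D=S_\lambda$ and $\lambda=6\sqrt{m+n}$ satisfies $\mathbb E\|X^k-X\|_F^2\le C\psi$ for all $X\in\mathcal F(r,a,K)$ and all $k\ge8m^{1/4}\log m$.*

*(ii) Every estimator $T$ satisfies $\sup_{X\in\mathcal F(r,a,K)}\mathbb E\|T(Y)-X\|_F^2\ge c\psi$.*

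*Proof.* (i) Let $\xi=Y-\mu(X)$. For unit vectors $u,v$, the variable $u^T\xi v$ is a centered $1$-Lipschitz function of the Gaussian noise. By Gaussian concentration, it exceeds $s$ with probability at most $e^{-s^2/2}$. A union bound over $1/4$-nets of the two unit spheres gives

$$\mathbb P(\|\xi\|_{\rm op}>\lambda)\le9^{m+n}e^{-9(m+n)/2}\le e^{-2(m+n)}.$$

If $\|\xi\|_{\rm op}\le\lambda$, then $S_\lambda(X+\xi)$ has rank at most $r$ and lies within $2\lambda$ of $X$ in operator norm. In that case $e^2\le8r\lambda^2$. In all cases $e\le\|\xi\|_F+\lambda\sqrt r$, and $\mathbb E\|\xi\|_F^4\le C(mn)^2$. By the Cauchy–Schwarz inequality, $\mathbb Ee^2\le Crn$.

Put $t_0=(r/m)^{1/4}$. For $t\in[t_0,1]$ and the stated values of $k$, we have $(1-t/16)^{2k}\le r/m$. Also $\mathbb E\|Y-X\|_F^2\le2mn$. Proposition 3.1 therefore gives

$$\mathbb E\|X^k-X\|_F^2\le C\big(rn/t^2+t^2K_t\big).$$

If $a\le t_0$, take $t=t_0$ and use $K_t\le mn$. Otherwise take $t=\min\{a,(rn/K)^{1/4}\}\ge t_0$ and use $K_t\le K$, with $t=a$ when $K=0$. In both cases the bound is at most $C\psi$.

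(ii) Put $q=r-1$, and let $h\ge1$ be an integer with $qh\le m$. Divide the first $qh$ rows into $q$ groups of $h$ identical rows. Choose the $qn$ free entries independently and uniformly from $\{b,b+\delta\}$, and set all remaining rows equal to $1$. The resulting matrix has rank at most $r$.

Each free entry is observed $h$ times. By Lemma 2.2,

$$\big\|\sqrt{p_{b+\delta}}-\sqrt{p_b}\big\|_{L^2}\le\frac12\int_b^{b+\delta}\sqrt J\le\frac{\delta(b+\delta)}{\sqrt2}.$$

If $h\delta^2(b+\delta)^2\le1/2$, the two laws of these $h$ observations are therefore within $1/2$ in total variation. Each free entry is then misidentified with probability at least $1/4$. Hence the Bayes risk is at least $qnh\delta^2/16$.

First take

$$b=a,\qquad h=\lfloor m/q\rfloor,\qquad\delta=\tfrac14\min\{1/(a\sqrt h),\,h^{-1/4}\}.$$

No entry is smaller than $a$, and the risk is at least $c\min\{rn/a^2,\,n\sqrt{rm}\}$. If $K<rn$, this already bounds $\psi$ up to a constant. If $K\ge rn$, take also

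$$b=0,\qquad h=\lfloor K/(qn)\rfloor,\qquad\delta=\tfrac12h^{-1/4}.$$

At most $K$ entries are smaller than $a$, and the risk is at least $c\sqrt{rnK}$. The two bounds together prove (ii). □

**Remark 3.3.** The algorithm does not use $r$, $a$ or $K$. Taking $K=mn$ and restoring $\sigma$, the minimax error per entry over all nonnegative matrices of rank at most $r$ is of order $\sigma^2\sqrt{r/m}$. With $a=1$, the Gaussian order $\sigma^2r/m$ is attainable exactly when the permitted fraction $K/(mn)$ of entries below $\sigma$ is $O(r/m)$. Applied to singular value thresholding, Theorem 2.12 also gives the upper bound $C\psi$, so that theorem has the optimal order on these classes.

## 4 Conclusion

In this paper, we compared Rician and Gaussian denoising for independent noise of known level. On images bounded below by $a\sigma>0$, the mean squared error of every Gaussian denoiser can be matched under Rician noise, up to a factor independent of the image size, exactly when the Gaussian variance exceeds $\sigma^2/J(a)$. A weaker comparison holds for all nonnegative images. For nonnegative low rank matrices, a convex model attains the minimax rate, which depends on the number of dark entries. Our results are theoretical, and we report no experiments. We leave open which other denoisers admit an efficiently computable counterpart that satisfies (2).
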